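# A Short Proof of the Approximation Theorem for Pessimistic Bilevel Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pessimistic bilevel problem need not attain its infimum. Lampariello, Sagratella and Stein showed that, if the follower is granted a vanishing optimality tolerance, then optimal points of the perturbed problems accumulate at minimal points of the closure of the leader's objective function. We give a short, self-contained proof of this theorem. Its only estimate comes from the fact that a positive continuous function on a compact set has a positive minimum. No stability theorem from parametric optimization is used, and no limit is taken in the follower's variable.

We assume only that the leader's feasible set and each of the follower's feasible sets are nonempty and compact, and that both objective functions are continuous in the follower's variable. These conditions are weaker than the original ones.

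**Keywords:** Pessimistic bilevel programming, ε-optimal points, lower semicontinuous closure, improvement function

## 1 Introduction

In a bilevel problem a leader selects $x\in X\subseteq\mathbb R^n$, and a follower reacts by minimizing $f(x,\bullet)$ over a set $M(x)\subseteq\mathbb R^p$. Let $\varphi(x)$ be the follower's minimal value and, for $\varepsilon\ge0$, let

$$S_\varepsilon(x)\triangleq\{y\in M(x)\mid f(x,y)\le\varphi(x)+\varepsilon\}.$$

A leader with objective function $F$ who guards against all reactions in this set faces the problem

$$\underset{x}{\text{minimize}}\quad \psi_\varepsilon(x)\triangleq\max_{y\in S_\varepsilon(x)}F(x,y)\qquad\text{s.t.}\quad x\in X.\tag{PBP$_\varepsilon$}$$

For $\varepsilon=0$ this is the pessimistic bilevel problem (PBP), and we write $S\triangleq S_0$ and $\psi\triangleq\psi_0$.

The function $\psi$ may fail to be lower semicontinuous, so that (PBP) may be unsolvable. The main approximation theorem of Lampariello, Sagratella and Stein [4, Theorem 3.5] addresses this situation. It states that, for $\varepsilon\searrow0$, optimal points of (PBP$_\varepsilon$) accumulate at minimal points of the closure $\operatorname{cl}\psi$, whose minimal value is $\inf_X\psi$. The present paper gives a simpler proof of this result.

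The perturbation was studied much earlier by Loridan and Morgan [6, 7], and related approximation results are due to Wiesemann et al. [13] and to Lignola and Morgan [5]. The arguments closest to ours are those of Benchouk, Nachi and Zemkoho [1, Theorem 3.2] and of Parra and Salas [8, Theorem 5.2]. Like [4], both compare the perturbed optimal points with one fixed decision $z$ of the leader, and we keep this comparison. All three proofs then rely on the upper semicontinuity of a value function with respect to the perturbation parameter. This property is cited in [4], assumed in [1], and proved in a separate lemma in [8].

We replace that step by a single minimization of

$$y\mapsto\max\{t-F(z,y),\ f(z,y)-\varphi(z)\}\tag{1}$$

over $M(z)$, where $t$ is a target value for the leader. Functions of this type are not new. They are known as improvement functions in methods of centers and bundle methods [3, 11]. The alternative encoded in (1), that a reaction is either harmless for the leader or suboptimal for the follower, also underlies the semi-infinite reformulation in [13] (see [12, section 2.2]). Our contribution is the observation that the minimal value of (1) supplies the only estimate which the theorem needs.

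Section 2 states the assumptions, and section 3 contains the theorem and its complete proof. Section 4 compares the proof with earlier ones, and section 5 concludes. Under the additional continuity, convexity and Slater conditions of [4], two appendices verify that (PBP$_\varepsilon$) is solvable for $\varepsilon>0$ and globally equivalent to a single-level problem. Neither appendix is used in section 3.

Our terminology for set-valued mappings is that of [10]. The symbol $\nabla_2$ denotes gradients with respect to the second argument.

## 2 Blanket assumptions on the problem data

Throughout the paper we assume that

(i) $X$ is nonempty and compact;

(ii) $M(x)$ is nonempty and compact for every $x\in X$;

(iii) $F(x,\bullet)$ and $f(x,\bullet)$ are continuous on $M(x)$ for every $x\in X$.

By the Weierstrass theorem, the sets $S_\varepsilon(x)$ are then nonempty and compact, and $\varphi$ and $\psi_\varepsilon$ are real-valued on $X$. We put $v\triangleq\inf_{x\in X}\psi(x)$, where $v=-\infty$ is allowed. As in [4, formula (2)], the closure of $\psi$ on $X$ is its lower limit, that is,

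$$\operatorname{cl}\psi(\bar x)\triangleq\sup_{r>0}\ \inf\{\psi(x)\mid x\in X,\ \|x-\bar x\|<r\},\qquad \bar x\in X.\tag{2}$$

**Remark 2.1** The setting of [4] is a special case. There, (i) is assumed, $F$ and $f$ are continuously differentiable, and $M$ is nonempty-valued, locally bounded and continuous relative to $X$. Several convexity conditions are imposed as well. Outer semicontinuity makes $M(x)$ closed and local boundedness makes it bounded, so (ii) and (iii) hold. In that setting $M(X)$ is bounded and, hence, $v$ is finite. □

## 3 Approximation of (PBP)

The following statement contains [4, Theorem 3.5].

**Theorem 3.1** *Under the blanket assumptions, let $\varepsilon_k\ge0$ tend to zero and let $x^k$ be an optimal point of* (PBP$_{\varepsilon_k}$) *for every $k$. Then $\psi(x^k)\to v$ and $\psi_{\varepsilon_k}(x^k)\to v$. Moreover, $(x^k)$ has an accumulation point, and every accumulation point $x^*$ is a global minimal point of $\operatorname{cl}\psi$ on $X$, with $\operatorname{cl}\psi(x^*)=v$.*

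**Proof.** Given $t>v$, choose $z\in X$ with $\psi(z)<t$. The continuous function

$$y\mapsto\max\{t-F(z,y),\ f(z,y)-\varphi(z)\}$$

is positive on $M(z)$, since its first entry is positive on $S(z)$ and its second entry is positive on $M(z)\setminus S(z)$. As $M(z)$ is compact, the function has a minimal value $\delta>0$ there.

Let $k$ be so large that $\varepsilon_k<\delta$. On $S_{\varepsilon_k}(z)$ the second entry is smaller than $\delta$, so the first one is at least $\delta$. This means $\psi_{\varepsilon_k}(z)\le t-\delta$. Together with $S(x^k)\subseteq S_{\varepsilon_k}(x^k)$ and the optimality of $x^k$, we obtain

$$v\ \le\ \psi(x^k)\ \le\ \psi_{\varepsilon_k}(x^k)\ \le\ \psi_{\varepsilon_k}(z)\ \le\ t-\delta\ <\ t.\tag{3}$$

Since $t>v$ was arbitrary, both sequences of values converge to $v$.

An accumulation point $x^*\in X$ exists because $X$ is compact. Every ball around such a point contains $x^k$ for infinitely many $k$, so for $\bar x=x^*$ all infima in (2) equal $v$. For any other $\bar x\in X$ they are at least $v$. Hence $\operatorname{cl}\psi(x^*)=v\le\operatorname{cl}\psi(\bar x)$. □

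**Remark 3.2** The same $\delta$ also absorbs errors at the upper level. Suppose that $x^k\in X$ only satisfies $\psi_{\varepsilon_k}(x^k)\le\inf_X\psi_{\varepsilon_k}+\eta_k$, with $0\le\eta_k\to0$. Then $\psi_{\varepsilon_k}(x^k)\le t-\delta+\eta_k<t$ as soon as $\varepsilon_k,\eta_k<\delta$, and all assertions remain true. □

We illustrate the proof with the data of [4, Example 3.1].

**Example 3.3** Let $X=M(x)=[-1,1]$, $F(x,y)=x^2+y$ and $f(x,y)=xy$. Then $\psi(x)=x^2+1$ for $x\le0$ and $\psi(x)=x^2-1$ for $x>0$, so that $v=-1$ is not attained. For $z\in(0,1]$ and $t=\psi(z)+s$ with $0<s\le2$, the substitution $u=y+1$ gives

$$\delta=\min_{0\le u\le2}\max\{s-u,\ zu\}=\frac{zs}{1+z}.$$

This number tends to zero for $z\searrow0$. The proof needs no uniform bound on it, because $z$ is fixed before $k$ grows. □

The proof uses the compactness of $M(z)$ to obtain $\delta>0$. The next example, modeled on the familiar duality gaps in conic programming, shows that convexity is no substitute.

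**Example 3.4** Let $X=[0,1]$, $F(x,y)=x+(1-2x)y_1$ and $f(x,y)=y_2$, and let $M(x)$ be the fixed closed convex set

$$\{y\in\mathbb R^3\mid 0\le y_1\le1,\ y_2\ge0,\ y_3\ge0,\ y_1^2\le y_2y_3\}.$$

All assumptions of [4] hold except for local boundedness. On $S(x)$ we have $y_1=0$, so $\operatorname{cl}\psi(x)=\psi(x)=x$. For $\varepsilon>0$ the set $S_\varepsilon(x)$ contains $(0,0,0)$ and $(1,\varepsilon,1/\varepsilon)$, so $\psi_\varepsilon(x)=\max\{x,1-x\}$. Thus every perturbed problem has the unique optimal point $1/2$, which does not minimize $\operatorname{cl}\psi$. □

## 4 The proofs at a glance

Each of the following arguments has to bound $\psi_\varepsilon(z)$ from above for small $\varepsilon$ (in [1], the analogous value function of a different relaxation), and then to pass to the limit in $x$.

| Argument | Upper bound at $z$ | Limit in $x$ |
|---|---|---|
| [4, appendix A] | Outer semicontinuity and boundedness of $\varepsilon\mapsto S_\varepsilon(z)$, then Hogan's theorem [2, Theorem 5] | Monotone convergence of the optimal values, closure of the epigraph, and the separately proved identity $\min\operatorname{cl}\psi=\inf\psi$ |
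| [1, Theorem 3.2] | Upper semicontinuity in the parameter is assumed | Lower semicontinuity at the limit point is assumed |
| [8, Lemma 5.1, Theorem 5.2] | Select maximizers, extract a convergent subsequence, check feasibility of its limit, and deduce upper semicontinuity and right continuity | Lower semicontinuity of $\psi$ is assumed |
| Epi-convergence | Pointwise convergence $\psi_\varepsilon\to\psi$ must be proved first | Two general results, [10, Proposition 7.4(d)] and [10, Theorem 7.33] |
| Theorem 3.1 | The minimum of (1) is positive | Definition (2) |

The argument in [8] is easily adapted to $\operatorname{cl}\psi$, and in that form it is the simplest earlier complete proof known to us. Compared with it, our proof dispenses with the lemma on the value function, with the sequence of maximizers, and with the limit passage in the follower's constraints. One explicit number $\delta$ takes their place, and it also says how small $\varepsilon_k$ has to be for (3) to hold.

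## 5 Final remarks

The approximation theorem of [4] follows from one application of the Weierstrass theorem to the function (1), together with the compactness of $X$. Convexity, differentiability, continuity of the data in $x$ and monotonicity of $(\varepsilon_k)$ play no role in it.

The theorem itself is due to [4], and the comparison in (3) is standard. We claim only a simpler route to the result. Section 4 is limited to the arguments listed there, and we have not compared our proof line by line with those of the related results in [5, 6, 7, 13]. The results of [4] on local optimal points are not treated here.

## Appendix

## A Solvability of (PBP$_\varepsilon$)

Like [4, Theorem 3.5], Theorem 3.1 takes the points $x^k$ as given. For completeness we verify their existence in the setting of [4], by the classical Slater point argument behind [4, Proposition 3.4].

**Proposition A.1** *In addition to the blanket assumptions, let $F$ and $f$ be jointly continuous, let $M$ be convex-valued, locally bounded and continuous relative to $X$, and let $f(x,\bullet)$ be convex for every $x\in X$. Then* (PBP$_\varepsilon$) *is solvable for every $\varepsilon>0$.*

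**Proof.** As $X$ is compact, it suffices to show that $\psi_\varepsilon$ is lower semicontinuous on $X$. Let $x^j\to x$ in $X$ with $\psi_\varepsilon(x^j)\to\ell\in[-\infty,+\infty]$, and pick $w^j\in S(x^j)$. By local boundedness and outer semicontinuity of $M$, we may pass to a subsequence with $w^j\to w\in M(x)$. Then $\varphi(x^j)=f(x^j,w^j)\to f(x,w)\ge\varphi(x)$.

Take any $y\in M(x)$ with $f(x,y)<\varphi(x)+\varepsilon$. Inner semicontinuity of $M$ provides $y^j\in M(x^j)$ with $y^j\to y$. By the strict inequality, $y^j\in S_\varepsilon(x^j)$ for large $j$, and therefore $\ell\ge F(x,y)$.

Such points $y$ are dense in $S_\varepsilon(x)$. Indeed, by convexity, the strict inequality holds on the open segment from any point of $S_\varepsilon(x)$ to a point of $S(x)$. Hence $\ell\ge\psi_\varepsilon(x)$. □

## B The single-level version of (PBP$_\varepsilon$)

In [4] the problem (PBP$_\varepsilon$) is reformulated in three ways. Each reformulation minimizes $F(x,y)$ subject to $x\in X$ and one further condition.

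- In (SPBP$_\varepsilon$), the point $y$ belongs to the set $R_\varepsilon(x)$ of maximal points of $F(x,\bullet)$ on $S_\varepsilon(x)$.
- In (MFG$_\varepsilon$), the pair $(y,w)$ is an equilibrium of a game with two players. The first player maximizes $F(x,y)$ over all $y\in M(x)$ with $f(x,y)\le f(x,w)+\varepsilon$. The second player minimizes $f(x,w)$ over $w\in M(x)$.
- In (MPCC$_\varepsilon$), one has $M(x)=\{y\mid h(x,y)\le0\}$, and $(y,w,\lambda,\mu,\xi)$ solves the two players' Karush-Kuhn-Tucker (KKT) systems

$$\begin{gathered}-\nabla_2F(x,y)+\nabla_2h(x,y)\lambda+\xi\nabla_2f(x,y)=0,\\ 0\le\lambda\perp-h(x,y)\ge0,\qquad 0\le\xi\perp f(x,w)+\varepsilon-f(x,y)\ge0,\end{gathered}\tag{4}$$

$$\nabla_2f(x,w)+\nabla_2h(x,w)\mu=0,\qquad 0\le\mu\perp-h(x,w)\ge0.\tag{5}$$

The global equivalences in [4, Propositions 4.1, 5.1 and 5.4] can be verified together. We use the KKT theorem [9, section 28]: in a differentiable convex program with a Slater point, a point is optimal if and only if it solves the KKT system for some multipliers.

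**Proposition B.1** *Let the blanket assumptions hold and let $\varepsilon>0$. For* (MPCC$_\varepsilon$) *assume in addition that, for every $x\in X$, the functions $-F(x,\bullet)$, $f(x,\bullet)$ and all components of $h(x,\bullet)$ are convex and differentiable on $\mathbb R^p$, and that $h(x,\widehat y)<0$ for some $\widehat y$ depending on $x$.*

*Then, in each of the three problems, every $x\in X$ extends to a feasible point, and every such extension has the objective value $\psi_\varepsilon(x)$. Consequently, a feasible point is globally optimal if and only if its $x$-part is globally optimal for* (PBP$_\varepsilon$).

**Proof.** Fix $x\in X$. The set $R_\varepsilon(x)$ is nonempty, and $F(x,\bullet)$ equals $\psi_\varepsilon(x)$ on it. This settles (SPBP$_\varepsilon$).

In the game, the second player acts optimally exactly if $w\in S(x)$. In this case $f(x,w)=\varphi(x)$, so the first player's feasible set is $S_\varepsilon(x)$. The equilibrium set is thus $R_\varepsilon(x)\times S(x)$, which settles (MFG$_\varepsilon$).

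By the KKT theorem, (5) holds for some $\mu$ exactly if $w\in S(x)$. For such $w$ and small $s>0$, the point $w+s(\widehat y-w)$ is a Slater point for the first player, by convexity of $h(x,\bullet)$ and continuity of $f(x,\bullet)$. Hence (4) holds for some $(\lambda,\xi)$ exactly if $y\in R_\varepsilon(x)$. This settles (MPCC$_\varepsilon$). □

Under the assumptions of Propositions A.1 and B.1, the single-level problems (MPCC$_\varepsilon$) are therefore solvable for $\varepsilon>0$. By Theorem 3.1, their minimal values converge to $v$ for $\varepsilon\searrow0$.
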